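# On the Division Operator of Lovász and Schrijver and the Convex Sets it Produces

Claude

*Autonomous unpublished manuscript*

## Abstract

The division operator $\tilde N$ of Lovász and Schrijver (1991) generates cutting planes for the 0-1 vectors in a polytope $P$. It divides a derived quadratic inequality by a linear function that is positive on the cube. We ask which convex sets can occur as the closure $\tilde N(P)$ of a rational polytope.

We prove that a set $C\subseteq[0,1]^d$, padded with additional coordinates equal to $1/2$, is such a closure if and only if it is compact, convex and semialgebraic over the rationals. The same holds for the semidefinite version of the operator. In particular, the closure need not be a polytope, or even the projection of the feasible region of a semidefinite program. We also show that deciding whether the closure is empty is complete for the existential theory of the reals. Finally, we give polytopes for which every integral cut that removes the centre of the cube has exponentially many digits.

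## 1 Introduction

A family of cutting planes associates with a polytope $P$ its *elementary closure*, the set of points that satisfy all the cuts. Although the family is usually infinite, the closure tends to have a simple form. For rational $P$, the Gomory-Chvátal closure is a polytope (Schrijver 1980), and so is the split closure (Cook, Kannan and Schrijver 1990). Dadush, Dey and Vielma (2014) extended the first result to all compact convex sets. Among the matrix-cut closures of Lovász and Schrijver (1991), $N(P)$ is a polytope and $N_+(P)$ is a *spectrahedral shadow*, that is, a projection of the feasible region of a semidefinite program.

Lovász and Schrijver also defined a strengthening of $N$. Dash (2001, Chapter 5) studies it under the name of *division operator*, and we follow him in writing $\tilde N$. He shows that the cone of $\tilde N$-cuts need not be closed, and that one iteration does not yield the matching polytope. He also records the problem of whether one can optimize over $\tilde N(P)$ in polynomial time. The first of these results suggests that the closure may be unlike those above, and leads to the question:

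*Which convex sets are division closures of rational polytopes?*

We have not found this question in the literature, nor an example in which $\tilde N(P)$ fails to be a polytope.

### 1.1 Overview

**Shape of the closure.** The definition implies that $\tilde N(P)$ is compact, convex and semialgebraic over $\mathbb Q$. Our main result, Theorem 4.4, says that there is no other restriction. For every $C\subseteq[0,1]^d$ with these properties, there is a rational polytope $P$ in a cube of higher dimension such that
$$\tilde N(P)=\tilde N_+(P)=C\times\{\tfrac12\mathbf 1\}.$$
Here $\tilde N_+$ is the semidefinite version of the operator. No projection, section or approximation is involved: the whole closure can be a round disc or a single irrational point. By a result of Scheiderer (2018), it follows that $\tilde N(P)$ need not be a spectrahedral shadow. Each of these sets $C$ also occurs as a face of the closure of an anti-blocking polytope (Corollary 4.7).

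**Complexity.** Deciding whether a point violates a Gomory-Chvátal cut is NP-complete (Eisenbrand 1999). We prove that the corresponding problem for $\tilde N$-cuts is $\exists\mathbb R$-complete. So are testing emptiness of the closure and testing whether a linear objective stays strictly below a given value on it (Theorem 5.1). This settles the complexity of exact optimization, in its decision form; approximate optimization is not treated here. We also give polytopes in $n$ variables for which any integral cut removing the centre of the cube needs $2^{\Omega(n)}$ digits (Proposition 5.2).

### 1.2 Organization

Section 2 contains definitions and two tests for cuts. In Section 3 we obtain convex semialgebraic sets from polytopes whose vertices move linearly with a parameter. Section 4 contains the main construction, which turns such a moving polytope into a division closure. The complexity results are in Section 5.

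## 2 Preliminaries

### 2.1 Matrix cuts and division

Let $P\subseteq Q_n=[0,1]^n$ be defined by affine inequalities $\varphi_i(x)\ge0$, among which are the bounds on the variables. A *literal* is one of the functions $x_j$ and $1-x_j$. Every affine function that is non-negative on the cube is a non-negative combination of literals.

Let $\mathcal K(P)$ be the convex cone of polynomials generated by the products $\varphi_i\ell$, where $\ell$ is a literal, and by $\pm(x_j^2-x_j)$. Adding the squares of affine functions as generators gives the cone $\mathcal K_+(P)$.

An affine inequality $h\le0$ is an *$N$-cut* if $-h\in\mathcal K(P)$. It is an *$\tilde N$-cut* if
$$-hq\in\mathcal K(P)\quad\text{for some affine }q\text{ that is strictly positive on }Q_n .$$
Replacing $\mathcal K$ by $\mathcal K_+$ defines $N_+$-cuts and $\tilde N_+$-cuts. The corresponding closures satisfy $\tilde N_+(P)\subseteq\tilde N(P)\subseteq N(P)\subseteq P$.

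We need the following result of Lovász and Schrijver (1991); see also Dash (2001, Lemma 5.2). The verification scheme of Dey and Pokutta (2014) rests on a similar principle.

**Lemma 2.1** *If $N(P\cap\{h\ge0\})=\emptyset$, then $h\le 0$ is an $\tilde N$-cut for $P$.*

### 2.2 Conditional points

We mostly work in the coordinates $y=2x-\mathbf 1$. The cube becomes $B_n=[-1,1]^n$, its centre becomes the origin, and the literals become $1\pm y_j$ after scaling.

A *pseudo-expectation for $P$* is a linear functional $E$ on polynomials of degree at most two that is non-negative on $\mathcal K(P)$ and has $E[1]=1$. These are the normalized matrices of the Lovász-Schrijver cone $M(P)$, and $N(P)$ consists of the vectors $E[y]$ (Dash 2001, Lemma 3.2).

Let $\ell=1+\sigma y_j$ with $\sigma=\pm1$. If $E[\ell]>0$, we call $E[\ell y]/E[\ell]$ the *conditional point at $y_j=\sigma$*. It belongs to $P$ and has $y_j=\sigma$.

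Otherwise the inequalities $E[\ell(1\pm y_i)]\ge0$ give $E[\ell f]=0$ for every affine $f$. All conditional points then have $y_j=-\sigma$, and we say that $E$ *fixes* $y_j$. Arguments with such points are standard in rank lower bounds; see, for example, Buresh-Oppenheim et al. (2006).

A random vertex of $B_n$ has conditional points in the same way, namely its conditional means given the value of one coordinate. The vertex itself need not lie in $P$.

**Lemma 2.2**

*(i) Let $h$ be affine. If no pseudo-expectation for $P$ has $h>0$ at all its conditional points, then $h\le0$ is valid for $\tilde N(P)$.*

*(ii) If all conditional points of a random vertex lie in $P$, then every $\tilde N_+$-cut is satisfied by at least one of them.*

**Proof:** In (i), we have $N(P\cap\{h\ge\tau\})=\emptyset$ for every $\tau>0$. By Lemma 2.1, each inequality $h\le\tau$ is a cut.

In (ii), the expectation is non-negative on $\mathcal K_+(P)$. Let $h\le0$ be a cut with divisor $q=\sum_\ell q_\ell\ell$, where $q_\ell\ge0$. Summing over the conditional points $p_\ell$, we get
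$$0\ge E[hq]=\sum_\ell q_\ell E[\ell]\,h(p_\ell).$$
The weights $q_\ell E[\ell]$ add up to $E[q]>0$, so $h(p_\ell)\le0$ for some $\ell$. □

### 2.3 Semialgebraic sets

A set is *semialgebraic over $\mathbb Q$* if it is a finite union of sets, each defined by finitely many polynomial equations and strict inequalities with rational coefficients. By the Tarski-Seidenberg theorem, every set defined by a first-order formula over the reals with rational coefficients has this form.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding an existential sentence of this kind. It contains NP.

## 3 Moving polytopes

Let $\Delta_r=\{u\in\mathbb R^r\mid u\ge0,\ \mathbf 1^Tu=1\}$. Given rational $d'\times m$ matrices $A_1,\dots,A_r$, put $A(u)=\sum_ku_kA_k$, and let $T(u)$ be the convex hull of the columns of $A(u)$. We call $T$ a *moving polytope*.

Fix $d$ with $0\le d\le d'$, and write $\hat x=(x,0)\in\mathbb R^{d'}$ for $x\in\mathbb R^d$. The *core* of $T$ in $B_d$ is
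$$D=\{x\in B_d\mid \hat x\in T(u)\text{ for all }u\in\Delta_r\}. \tag{3.1}$$
For $d=0$, the core is a point if every $T(u)$ contains the origin, and is empty otherwise. Cores are feasible sets of adjustable robust linear programs in the sense of Ben-Tal et al. (2004).

**Example 1** Let $d=d'=r=2$, and let $T(u)$ be the convex hull of $(1,0)$, $(1,1)$, $(0,1)$, $(u_1,0)$ and $(0,u_2)$. For $u>0$, this is the part of the unit square where $x_1/u_1+x_2/u_2\ge1$. Minimizing over $u$ gives
$$D=\{x\in[0,1]^2\mid\sqrt{x_1}+\sqrt{x_2}\ge1\}.$$

The next lemma is the minimax theorem applied to the bilinear function $c^TA(u)\lambda$.

**Lemma 3.1** *For $c\in\mathbb R^{d'}$ and $\beta\in\mathbb R$, either some $\lambda\in\Delta_m$ satisfies $c^TA_k\lambda\ge\beta$ for all $k$, or some $u\in\Delta_r$ satisfies $c^TA(u)<\beta\mathbf 1^T$. If $\beta=c^T\hat x$ with $x\in D$, the first alternative holds.*

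Here and below, inequalities between vectors hold in every component.

To obtain more general cores, we encode polynomial inequalities by bilinear ones. We introduce a variable for each monomial, as is usual, and replace equations by strict inequalities with a small tolerance. The latter device is used by Schaefer and Štefankovič (2017); see Matoušek (2014, Proposition 3.5).

**Lemma 3.2** *Let $f_1,\dots,f_L$ be rational polynomials in $\xi=(\xi_1,\dots,\xi_n)$. There is a matrix $G(\xi,\tau)$, whose entries are rational affine functions, with the following property. A point $\xi\in B_n$ satisfies $f_l(\xi)>0$ for all $l$ if and only if $c^TG(\xi,\tau)>0$ for some $\tau\in[-1,1]$ and some vector $c$.*

**Proof:** Write $f_l=\sum_\nu f_{l\nu}\xi^\nu$, let $\kappa\ge1$ bound the degrees, and put $\Lambda=\kappa\max_l\sum_\nu|f_{l\nu}|$. Take a variable $c_\nu$ for each exponent vector with $|\nu|\le\kappa$. Let the columns of $G$ be the coefficient vectors of the inequalities
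$$c_0>0,\qquad \tau c_0\pm(c_{\nu+e_i}-\xi_ic_\nu)>0,\qquad \sum_\nu f_{l\nu}c_\nu-\Lambda\tau c_0>0,$$
for all $i$, all $l$ and, in the middle family, all $|\nu|<\kappa$.

If every $f_l(\xi)$ is positive, take $c_\nu=\xi^\nu$ and a small $\tau>0$. Conversely, scale a solution so that $c_0=1$. Since $|\xi_i|\le1$, induction gives $|c_\nu-\xi^\nu|\le|\nu|\tau$. Hence $f_l(\xi)\ge\sum_\nu f_{l\nu}c_\nu-\Lambda\tau>0$. □

**Theorem 3.3** *Let $d\ge1$, and let $C\subseteq B_d$ be compact, convex and semialgebraic over $\mathbb Q$. Then $C$ is the core of a moving polytope.*

**Proof:** The empty set is the core of a constant point outside $B_d$, so assume $C\ne\emptyset$. For a list $\eta$ of $2^d$ points $\eta_i\in(-1,1)^d$, let $W(\eta)$ be the convex hull of the points $3d\,\eta_i$. The set
$$U=\{\eta\mid C\subseteq\operatorname{int}W(\eta)\}$$
is non-empty and semialgebraic over $\mathbb Q$. It is open because $C$ is compact.

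Let $x\in B_d\setminus C$. Choose an orthonormal basis $a_1,\dots,a_d$ and a number $\beta$ such that $a_1^Ty<\beta<a_1^Tx$ for all $y\in C$. The box
$$\{y\mid a_1^Ty\le\beta,\ |a_i^Ty|\le2\sqrt d\text{ for all }i\}$$
contains $C$ in its interior, excludes $x$, and has $2^d$ vertices of length at most $2d$. Thus $\{\eta\in U\mid x\notin W(\eta)\}$ is a non-empty open set.

Write $U$ as a finite union as in Section 2.3. Discard the members whose description contains a non-trivial equation, as they are nowhere dense. What remains is a dense subset of $U$ of the form
$$U'=\bigcup_l\{\eta\mid f_{li}(\eta)>0\text{ for all }i\}.$$
By the previous paragraph,
$$C=B_d\cap\bigcap_{\eta\in U'}W(\eta). \tag{3.2}$$

Scale the $f_{li}$ to have absolute value less than $1$ on the cube. A point $\eta$ of the cube lies in $U'$ if and only if there are numbers $\sigma_l,\rho_l\in[-1,1]$ with
$$f_{li}(\eta)>\sigma_l\ \text{ and }\ \rho_l>0\ \text{ for all }l,i,\qquad\sum_l\rho_l\sigma_l>0 .$$
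Indeed, these conditions force some $\sigma_l$ to be positive. In the other direction, take one $\sigma_l$ small and positive with $\rho_l=1$, and set the others to $-1$ with sufficiently small weights.

Apply Lemma 3.2 to this system, with $\xi=(\eta,\sigma,\rho)$. Call a point $(\xi,\tau)$ of the parameter cube *good* if $c^TG(\xi,\tau)>0$ for some $c$. The $\eta$-parts of the good points form exactly $U'$.

Let $T(\xi,\tau)$ be the convex hull of the points $(3d\,\eta_i,0)$ and the points $(y,G_j)$, where $y$ is a vertex of $B_d$ and $G_j$ is a column of $G(\xi,\tau)$.

If $(\xi,\tau)$ is good, then no convex combination of the $G_j$ is zero, and so $\{x\mid\hat x\in T(\xi,\tau)\}=W(\eta)$. If it is not good, then some convex combination of the $G_j$ is zero, and $T(\xi,\tau)$ contains $B_d\times\{0\}$. By (3.2), the points $x\in B_d$ with $\hat x$ in every $T(\xi,\tau)$ are those of $C$.

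The matrix of generating points of $T(\xi,\tau)$ is affine in $(\xi,\tau)$. Its values at the vertices of the parameter cube serve as $A_1,\dots,A_r$. □

## 4 Polytopes with a prescribed closure

### 4.1 Introduction

The construction uses auxiliary coordinates, and the closure has to hold all of them at the centre of the cube. An example shows how division can do this.

**Example 2** Let $P=\{y\in B_3\mid |y_1|+|y_2|+|y_3|\le2\}$. This is the three-dimensional case of an example of Chvátal, Cook and Hartmann (1989); see Dash (2001, (4.10)).

A pseudo-expectation with $y_1+y_2>0$ at all conditional points fixes both $y_1$ and $y_2$. A conditional point at $y_3=\pm1$ would then be a vertex of the cube, which is impossible. Hence $y_1+y_2\le0$ is valid for $\tilde N(P)$, and by symmetry $\tilde N(P)\subseteq\{0\}$.

Conversely, given $c$, choose $i$ with $|c_i|$ largest. Set $y_i$ to the sign of $c_i$, and draw the other coordinates uniformly and independently. All conditional points lie in $P$ and satisfy $c^Ty\ge0$. Lemma 2.2(ii) now gives $\tilde N(P)=\{0\}$.

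We will use a set of coordinates that behaves like this example, called the *frame*. Conditions on the remaining coordinates will be imposed where two frame coordinates equal $\pm1$.

### 4.2 The construction

Let $A_1,\dots,A_r$ and $D$ be as in (3.1). Let $M\ge1$ be an integer bounding the absolute values of the entries of the $A_k$. The variables are $y=(v,x,z,s)$, where
$$v=(g,t_1,\dots,t_r,a,b,w),\qquad x\in\mathbb R^d,\qquad z\in\mathbb R^{d'},\qquad s\in\mathbb R^m .$$
The vector $v$ is the frame. Put
$$n=r+4+d+d'+m,\qquad\delta=\frac1{8n},\qquad\epsilon=\frac{\delta}{8rM},\qquad\theta=\frac1{8(mM+2)}.$$

The polytope $P\subseteq B_n$ is defined by two families of constraints. First, for any three distinct frame coordinates $v_i,v_j,v_l$ such that $v_l$ is not $w$, we require
$$|v_l|\le2\,(2-|v_i|-|v_j|). \tag{4.1}$$
Second, we require
$$w+\theta\,\Phi(x,z,s)\le2\,(2-f(v)) \tag{4.2}$$
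for each of the following pairs $(f,\Phi)$, where $k=1,\dots,r$:
$$\begin{array}{lll}
\text{I.}& f=g+t_k, & \Phi=\max\{\|z+\epsilon\hat x-A_ks\|_\infty,\ |\mathbf 1^Ts-2\epsilon|,\ \max_j(-s_j)\};\\[2pt]
\text{II.}& f=g-t_k, & \Phi=\|s\|_\infty;\\[2pt]
\text{III.}& f=-1-2g-\sum_l t_l,\quad & \Phi=\|z+\epsilon\hat x\|_\infty;\\[2pt]
\text{IV.}& f=\pm(a+b), & \Phi=\|(z,s)\|_\infty .
\end{array}$$

These constraints expand into polynomially many rational linear inequalities, which can be written down in polynomial time. On the cube, each $\Phi$ satisfies
$$0\le\theta\Phi\le\tfrac18,\qquad \theta\,|\Phi(x,z,s)-\Phi(x',z,s)|\le\tfrac18\|x-x'\|_\infty. \tag{4.3}$$

**Theorem 4.1** *For this polytope, $\tilde N(P)=\tilde N_+(P)=\{(0,x,0,0)\mid x\in D\}$.*

The next two subsections prove the two inclusions.

### 4.3 Inequalities valid for the closure

**Lemma 4.2** *Every point of $\tilde N(P)$ has $v=0$, $z=0$, $s=0$ and $x\in D$.*

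**Proof:** No pseudo-expectation for $P$ fixes two frame coordinates. Otherwise, choose a third frame coordinate $v_l$ other than $w$. A conditional point exists at $v_l=1$ or at $v_l=-1$, and it violates (4.1).

We now apply Lemma 2.2(i) three times.

*Step 1: the frame.* Let $h=\pm v_i\pm v_j$ with $i\ne j$. A pseudo-expectation with $h>0$ at all conditional points would fix both $v_i$ and $v_j$. So $h\le0$ is valid for $\tilde N(P)$ for every choice of signs, and $v=0$.

*Step 2: the coordinates $z$ and $s$.* Let $\varphi$ be a coordinate of $(z,s)$ or its negative, and put
$$h=a-b+\tfrac12(w+\theta\varphi).$$
At a point of $P$ with $a=-1$, constraint IV gives $w+\theta\varphi\le2(1+b)$. At a point with $b=1$, it gives $w+\theta\varphi\le2(1-a)$. In both cases $h\le0$.

A pseudo-expectation with $h>0$ at all conditional points would therefore fix both $a$ and $b$. So $h\le0$ is valid for $\tilde N(P)$. With Step 1, this gives $z=0$ and $s=0$.

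*Step 3: the coordinates $x$.* Let $x^*\in B_d\setminus D$. Choose $u\in\Delta_r$, $c$ and $\beta$ with
$$c^TA(u)\le\beta\mathbf 1^T,\qquad\beta<c^T\hat x^*.$$
For a small $\gamma>0$, put
$$\psi=c^T(z+\epsilon\hat x)-\epsilon\beta(1+g),\qquad h=g-\sum_kt_k+\tfrac12w+\gamma\psi .$$
Then $h(0,x^*,0,0)>0$, so it suffices to show that $h\le0$ is valid for $\tilde N(P)$. Suppose that a pseudo-expectation $E$ has $h>0$ at all its conditional points.

At a point of $P$ with $g=-1$, constraint III reads
$$w+\theta\|z+\epsilon\hat x\|_\infty\le2\Big(1+\sum_kt_k\Big).$$
This implies $h\le0$, provided that $\gamma\|c\|_1\le\theta/2$. Hence $E$ fixes $g=1$.

Let $v_j$ be a frame coordinate other than $g$ and $t_k$. By (4.1), any conditional point at $v_j=\pm1$ has $t_k=0$. Thus $E[(1\pm v_j)t_k]=0$, and so
$$E[t_k]=E[v_jt_k]=0 .$$
It follows that both conditional points $p_k^\pm=E[(1\pm t_k)y]$ exist and have midpoint $E[y]$. Both have $g=1$, $t_l=0$ for $l\ne k$, and $w=-\omega$, where $\omega=-E[w]$ does not depend on $k$.

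Constraint II at $p_k^-$ and constraint I at $p_k^+$ have $f=2$, so they give $\Phi\le\omega/\theta$. In particular, $\omega\ge0$. Write $O(\omega)$ for a quantity whose norm is at most $\omega$ times a constant independent of $E$ and $\gamma$, and let $\bar s=E[s]$.

By II, we have $s=O(\omega)$ at $p_k^-$, and therefore $s=2\bar s+O(\omega)$ at $p_k^+$. By I, the negative entries of $\bar s$ are $O(\omega)$, and
$$\mathbf 1^T\bar s=\epsilon+O(\omega),\qquad z+\epsilon\hat x=2A_k\bar s+O(\omega)\ \text{ at }p_k^+ .$$
The same vector $\bar s$ appears for every $k$. Averaging with the weights $u_k$ gives
$$\sum_ku_k\psi(p_k^+)=2\big(c^TA(u)-\beta\mathbf 1^T\big)\bar s+O(\omega)\le L\omega,$$
where $L>0$ is independent of $E$ and $\gamma$. Since $h(p_k^+)=-\omega/2+\gamma\psi(p_k^+)$, we obtain
$$0<\sum_ku_kh(p_k^+)\le(\gamma L-\tfrac12)\,\omega .$$
This is a contradiction when $\gamma\le1/(2L)$. □

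### 4.4 Points of the closure

**Lemma 4.3** *Let $x^*\in B_d$ and $c=(c_v,c_x,c_z,c_s)\in\mathbb R^n$. Suppose that some $\lambda\in\Delta_m$ satisfies*
$$c_z^TA_k\lambda\ge c_z^T\hat x^*\qquad(k=1,\dots,r). \tag{4.4}$$
*Then there is a random vertex of $B_n$ all of whose conditional points $p$ lie in $P$ and satisfy $c^Tp\ge c_x^Tx^*$.*

**Proof:** We first describe the distribution of the frame. It depends on a signed unit vector $\alpha$ of the frame space and a number $\omega\in[0,\frac14]$. The coordinate in the support of $\alpha$ is constant, with the sign of $\alpha$. The other frame coordinates are independent. Among them, $w$ has mean $-\omega$ and the rest have mean $0$.

The mean of the frame, and its conditional means given one frame coordinate, all have the form
$$v=\alpha+\alpha'-\omega'e_w. \tag{4.5}$$
Here $\alpha'=0$ for the mean, and otherwise $\alpha'$ is a signed unit vector orthogonal to $\alpha$. We have $\omega'=0$ if $\alpha$ or $\alpha'$ is $\pm e_w$, and $\omega'=\omega$ otherwise.

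Every such $v$ satisfies (4.1): if $v_l\ne0$, then at most one of $|v_i|$ and $|v_j|$ exceeds $\frac14$. Also, each $f(v)$ is an integer not exceeding $2$. If $f(v)\le1$, then (4.2) follows from (4.3). If $f(v)=2$, then $w=-\omega$. Thus a point of the cube with frame part (4.5) lies in $P$ provided that
$$\theta\Phi\le\omega\quad\text{for every pair }(f,\Phi)\text{ with }f(v)=2. \tag{4.6}$$

Put $\mu=\|c_v\|_\infty$.

*Case 1: $\|(c_z,c_s)\|_1\ge\mu/4$.* Choose $\alpha$ with $c_v^T\alpha=\mu$, and let $\omega=\frac14$. Make every coordinate outside the frame constant, equal to the sign of its coefficient in $c$, or to $1$ if that coefficient is zero. Condition (4.6) holds by (4.3). Every conditional point satisfies
$$c^Tp\ge-\mu/4+\|c_x\|_1+\|(c_z,c_s)\|_1\ge c_x^Tx^* .$$

*Case 2: $\|(c_z,c_s)\|_1<\mu/4$.* Obtain $x'$ from $x^*$ by replacing $x_i^*$ with the sign of $(c_x)_i$ whenever $|(c_x)_i|\ge\mu/4$. Put $\omega=\|x'-x^*\|_\infty/8$, with $\omega=0$ if $d=0$. Then $\omega\le\frac14$ and
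$$c_x^Tx'\ge c_x^Tx^*+\mu\omega. \tag{4.7}$$

Let $\alpha$ be a signed unit vector that maximizes the linear form
$$\pi(v)=c_v^Tv+\epsilon g\,c_z^T\hat x^*+\epsilon\Big(g+\sum_kt_k\Big)c_s^T\lambda .$$
The coefficients of $\pi$ differ from those of $c_v$ by at most $\epsilon\mu/4$, and the coefficient of $w$ is unchanged. Hence
$$\pi(\alpha)\ge\tfrac34\mu,\qquad\pi(\alpha+\alpha')\ge0,\qquad|\pi(e_w)|\le\mu. \tag{4.8}$$

Let $\rho_k=A_k\lambda$, and let $\rho$ be one of these vectors for which $c_z^T\rho_k$ is largest. Define the affine maps
$$R(v)=\begin{cases}2\rho+2\sum_kt_k(\rho_k-\rho)&\text{if }\alpha=e_g,\\ (1+g)\rho_k&\text{if }\alpha=e_{t_k},\\ (1+g)\hat x^*&\text{otherwise,}\end{cases}$$
$$Z(v)=\epsilon\,(R(v)-\hat x^*),\qquad S(v)=\epsilon\Big(g+\sum_kt_k\Big)\lambda .$$
On the cube, all entries of $Z$ and $S$ have absolute value at most $7rM\epsilon\le\delta$.

Draw the frame $v$ as above. Given $v$, draw the remaining coordinates independently from $\{-1,1\}$, so that $(x,z,s)$ has mean $(x',Z(v),S(v))$. There are two kinds of conditional points to examine.

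*(a) The mean, and conditional points at frame coordinates.* As $Z$ and $S$ are affine, these points are $p=(v,x',Z(v),S(v))$ with $v$ as in (4.5). We claim that $f(v)=2$ implies $\Phi(x^*,Z(v),S(v))=0$.

- For type I, we have $\{\alpha,\alpha'\}=\{e_g,e_{t_k}\}$. So $S=2\epsilon\lambda$ and $R=2\rho_k$, which gives $Z+\epsilon\hat x^*=A_kS$.
- For type II, we have $\{\alpha,\alpha'\}=\{e_g,-e_{t_k}\}$. So $S=0$.
- For type III, we have $\{\alpha,\alpha'\}=\{-e_g,-e_{t_k}\}$ for some $k$. So $R=0$ and $Z+\epsilon\hat x^*=0$.
- For type IV, the vectors $\alpha$ and $\alpha'$ are supported on $a$ and $b$. So $R=\hat x^*$, $Z=0$ and $S=0$.

By (4.3), replacing $x^*$ with $x'$ raises $\theta\Phi$ to at most $\omega$. Thus (4.6) holds, and $p\in P$.

Next, we have $c_z^TR(v)\ge(1+g)c_z^T\hat x^*$. In the last two lines of the definition of $R$, this is immediate from (4.4). In the first line, $g=1$ and $R(v)/2$ is one of $\rho$, $\rho_k$ and $2\rho-\rho_k$, so it follows from (4.4) and the choice of $\rho$.

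Consequently $c_z^TZ(v)\ge\epsilon g\,c_z^T\hat x^*$. Using (4.7) and (4.8), we get
$$c^Tp\ge\pi(v)+c_x^Tx'\ge\pi(\alpha+\alpha')+c_x^Tx^*\ge c_x^Tx^* .$$
For the mean $\bar p$, where $\alpha'=0$, this gives the stronger bound
$$c^T\bar p\ge c_x^Tx^*+\tfrac34\mu. \tag{4.9}$$

*(b) Conditional points at other coordinates.* Conditioning on a constant coordinate gives $\bar p$. So let $p$ be the conditional point at $y_i=\sigma$, where $y_i$ is a non-constant coordinate outside the frame. Then $|c_i|<\mu/4$ and $|p_i-\bar p_i|\le2$. For $j\ne i$,
$$p_j-\bar p_j=\frac{\sigma\operatorname{Cov}(y_i,y_j)}{1+\sigma E[y_i]}.$$

This is zero if $y_i$ or $y_j$ belongs to $x$, since each coordinate of $x$ is independent of all other coordinates. Otherwise, $\zeta=E[y_i\mid v]$ satisfies $|\zeta|\le\delta$, and $\operatorname{Cov}(y_i,y_j)=\operatorname{Cov}(\zeta,y_j)$. Hence $|p_j-\bar p_j|\le\delta/(1-\delta)\le2\delta$.

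All coefficients of $c$ outside $c_x$ have absolute value at most $\mu$. By (4.9),
$$c^Tp\ge c^T\bar p-\tfrac12\mu-2\delta n\mu\ge c_x^Tx^* .$$

Finally, at most one frame coordinate of $p$ exceeds $\frac12$ in absolute value, so (4.1) holds. Each $f$ is at most $1$ at $\bar p$, and therefore at most $1+2\delta(r+2)\le\frac54$ at $p$. So the right-hand side of (4.2) is at least $\frac32$, while its left-hand side is at most $\frac98$. Hence $p\in P$. □

**Proof of Theorem 4.1:** Let $x^*\in D$, and let $c^Ty\le\beta$ be an $\tilde N_+$-cut. Lemma 3.1 supplies a vector $\lambda$ satisfying (4.4). By Lemma 2.2(ii), one of the conditional points $p$ from Lemma 4.3 satisfies the cut. Hence $c_x^Tx^*\le c^Tp\le\beta$.

This shows that $(0,x^*,0,0)\in\tilde N_+(P)\subseteq\tilde N(P)$. Lemma 4.2 gives the reverse inclusion. □

### 4.5 The characterization

We now return to 0-1 coordinates.

**Theorem 4.4** *For a set $C\subseteq Q_d$, where $d\ge1$, the following are equivalent.*

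*(i) $C$ is compact, convex and semialgebraic over $\mathbb Q$.*

*(ii) $\tilde N(P)=C\times\{\frac12\mathbf 1\}$ for some $n\ge d$ and some rational polytope $P\subseteq Q_n$.*

*(iii) $\tilde N_+(P)=C\times\{\frac12\mathbf 1\}$ for some $n\ge d$ and some rational polytope $P\subseteq Q_n$.*

*When these conditions hold, one polytope serves for both (ii) and (iii).*

**Proof:** Given (i), apply Theorems 3.3 and 4.1 to $2C-\mathbf 1$, and reorder the coordinates.

Conversely, both closures are closed convex subsets of the cube. Being a cut is expressed by an existential formula with rational coefficients; for $\mathcal K_+(P)$, it suffices to use $n+1$ squares. So the closures are semialgebraic over $\mathbb Q$ by the Tarski-Seidenberg theorem, and the same is true of $C$. □

For instance, Example 1 yields a polytope in $Q_{15}$ whose closure is a planar region bounded by two segments and an arc of a parabola.

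**Corollary 4.5** *There is a rational polytope $P$ for which $\tilde N(P)$ is not a spectrahedral shadow.*

**Proof:** Let $C\subseteq Q_{27}$ be the convex hull of the vectors $(\xi_1^i\xi_2^j)_{1\le i+j\le6}$ with $\xi\in Q_2$. Scheiderer (2018, Section 4) proved that $C$ is not a spectrahedral shadow. It satisfies (i), and projections of spectrahedral shadows are spectrahedral shadows. □

### 4.6 Anti-blocking polytopes

The polytopes of Section 4.2 contain no 0-1 vectors. The same shapes also occur, as faces, in closures of *anti-blocking* polytopes. These are the non-empty polytopes in the cube that are closed under decreasing coordinates.

Let $P\subseteq Q_n$ be a non-empty polytope. For each defining inequality $c^Tx\le\beta$, write $c=c^+-c^-$ with $c^+,c^-\ge0$. Define the anti-blocking polytope $P^\downarrow\subseteq Q_{2n}$ by the inequalities
$$x+x'\le\mathbf 1,\qquad(c^+)^Tx+(c^-)^Tx'\le\beta+(c^-)^T\mathbf 1 .$$
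Its face $x+x'=\mathbf 1$ is a copy of $P$. The next lemma is an analogue of the face property of $N$ and $N_+$; see Dash (2001, Lemma 3.6) and Cornuéjols and Patil (2026).

**Lemma 4.6** *We have $(x,\mathbf 1-x)\in\tilde N(P^\downarrow)$ if and only if $x\in\tilde N(P)$. The same holds for $\tilde N_+$.*

**Proof:** The substitution $x'=\mathbf 1-x$ maps $\mathcal K(P^\downarrow)$ into $\mathcal K(P)$ and preserves positivity on the cube. It therefore maps cuts to cuts, which proves the "if" part.

For the converse, put $\sigma=\mathbf 1-x-x'$. The slack of the new inequality is $\beta-c^Tx+(c^-)^T\sigma$. Let $h\le0$ be a cut for $P$ with divisor $q$. Replacing the old slacks by the new ones in its derivation gives
$$-hq+\sum_j\sigma_jg_j\in\mathcal K(P^\downarrow)$$
for some affine functions $g_j$. For large $L$, each $Lq-g_j$ is non-negative on the cube, so $\sigma_j(Lq-g_j)\in\mathcal K(P^\downarrow)$. Adding these terms shows that $h-L\sum_j\sigma_j\le0$ is a cut for $P^\downarrow$. It reduces to $h\le0$ when $\sigma=0$.

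Both arguments also apply to $\mathcal K_+$. □

**Corollary 4.7** *Every non-empty set $C$ satisfying Theorem 4.4(i) is affinely isomorphic to the face of $\tilde N(P')$ on which the sum of the coordinates is largest, for some rational anti-blocking polytope $P'$ with full-dimensional integer hull.*

**Proof:** Take $P'=P^\downarrow$, with $P$ from the proof of Theorem 4.4, and apply Lemma 4.6. In the coordinates of Section 4.2, $P$ contains all signed unit vectors, so it meets every facet of the cube. Hence $P^\downarrow$ contains the origin and all unit vectors. □

## 5 Complexity

### 5.1 Deciding properties of the closure

We use a consequence of the universality theorem of Mnëv (1988); see also Shor (1991) and Matoušek (2014, Section 4). Suppose that a sign $\chi_{ijk}=\pm1$ is given for each triple $i<j<k$ in $\{1,\dots,r\}$. It is $\exists\mathbb R$-complete to decide whether there are points $(c_i,u_i)$ in the plane with
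$$\chi_{ijk}\big((c_j-c_i)(u_k-u_i)-(c_k-c_i)(u_j-u_i)\big)>0\quad\text{for all }i<j<k. \tag{5.1}$$

**Theorem 5.1** *Let $P\subseteq Q_n$ be given by an explicit list of rational inequalities. The following problems are $\exists\mathbb R$-complete, as are their versions for $\tilde N_+$.*

*(i) Is $\tilde N(P)$ empty?*

*(ii) Does a given rational point violate an $\tilde N$-cut?*

*(iii) For $P$ defined by inequalities with non-negative coefficients and right-hand sides, together with $x\ge0$, and for rational $\beta$, is $\max\{\mathbf 1^Tx\mid x\in\tilde N(P)\}<\beta$?*

**Proof:** Each problem asks whether the closure misses a given rational polytope $F$. By compactness and Helly's theorem, this happens if and only if some $n+1$ cuts have no common solution in $F$. The cuts, their derivations and the multipliers in Farkas' Lemma can all be quantified in an existential sentence of polynomial size. So the problems lie in $\exists\mathbb R$.

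For hardness, note that (5.1) is unaffected by adding a constant to all $u_i$, or by multiplying $u$ by a positive number. We may therefore require $u\in\Delta_r$. The system has the form $c^TA(u)>0$, where $A(u)$ is an $r\times\binom r3$ matrix that is linear in $u$. It is solvable exactly when $0\notin T(u)$ for some $u\in\Delta_r$.

Apply Theorem 4.1 with $d=0$. In polynomial time, we obtain a polytope $P$ whose two closures are empty if (5.1) is solvable, and equal to $\{\frac12\mathbf 1\}$ otherwise. This proves hardness of (i) and (ii). For (iii), use $P^\downarrow$, $\beta=n$ and Lemma 4.6. □

In particular, these problems are NP-hard, and they do not belong to NP unless $\mathrm{NP}=\exists\mathbb R$.

### 5.2 Sizes of cuts

No complexity assumption is needed to show that a violated cut may be too long to serve as a short certificate.

**Proposition 5.2** *For every $k\ge1$, there is a rational polytope $P$ with $O(k)$ variables and a description of size polynomial in $k$, such that:*

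*(i) the point $\frac12\mathbf 1$ violates an $\tilde N$-cut for $P$;*

*(ii) every $\tilde N$-cut or $\tilde N_+$-cut violated by $\frac12\mathbf 1$ has two non-zero coefficients whose ratio exceeds $2^{2^k}$.*

*Hence any such cut with integer coefficients has more than $2^k$ binary digits.*

**Proof:** Consider the following system in $c=(c_0,\dots,c_{k+1})$ and $u\in\Delta_{k+1}$:
$$c>0,\qquad c_0>2c_1,\qquad c_i>u_ic_0,\quad u_ic_i>c_{i+1}\quad(i=1,\dots,k). \tag{5.2}$$
Since $\mathbf 1^Tu=1$, it can be written as $c^TA(u)>0$ with $A(u)$ linear in $u$.

It has a solution: take $c_0=1$, $c_1=\frac14$, $u_i=c_i/2$ and $c_{i+1}=c_i^2/4$, and give the remaining weight to $u_{k+1}$. On the other hand, every solution has $c_{i+1}/c_0<(c_i/c_0)^2$ for $i=1,\dots,k$, and so $c_0/c_{k+1}>2^{2^k}$.

Let $P$ be the polytope of Section 4.2 for these matrices, with $d=0$. Its closure is empty by Theorem 4.1, which proves (i).

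Now take a cut violated by the centre, and let $c_z$ be the $z$-part of its coefficient vector. By Lemmas 2.2(ii) and 4.3, no $\lambda$ satisfies (4.4). Lemma 3.1 then gives $u$ with $c_z^TA(u)<0$, so $(-c_z,u)$ solves (5.2). Returning to 0-1 coordinates does not change the ratios of coefficients. □

Our polytopes were built for the purpose, and the standard relaxations of combinatorial problems may behave better. We end with one such case.

**Question 5.3** Is $\tilde N(P)$ a polytope whenever $P$ is the fractional stable set polytope of a graph?

## Bibliography

A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski (2004). Adjustable robust solutions of uncertain linear programs. *Math. Programming* 99, 351–376.

J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen and T. Pitassi (2006). Rank bounds and integrality gaps for cutting planes procedures. *Theory of Computing* 2, 65–90.

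V. Chvátal, W. Cook and M. Hartmann (1989). On cutting-plane proofs in combinatorial optimization. *Linear Algebra Appl.* 114/115, 455–499.

W. Cook, R. Kannan and A. Schrijver (1990). Chvátal closures for mixed integer programming problems. *Math. Programming* 47, 155–174.

G. Cornuéjols and V. Patil (2026). A hereditary property of cutting plane procedures. arXiv:2609.02038.

D. Dadush, S. S. Dey and J. P. Vielma (2014). On the Chvátal-Gomory closure of a compact convex set. *Math. Programming* 145, 327–348.

S. Dash (2001). *On the Matrix Cuts of Lovász and Schrijver and their use in Integer Programming.* Ph.D. thesis, Rice University.

S. S. Dey and S. Pokutta (2014). Design and verify: a new scheme for generating cutting-planes. *Math. Programming* 145, 199–222.

F. Eisenbrand (1999). On the membership problem for the elementary closure of a polyhedron. *Combinatorica* 19, 297–300.

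L. Lovász and A. Schrijver (1991). Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optimization* 1, 166–190.

J. Matoušek (2014). Intersection graphs of segments and $\exists\mathbb R$. arXiv:1406.2636.

N. E. Mnëv (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics* 1346, 527–543.

M. Schaefer and D. Štefankovič (2017). Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems* 60, 172–193.

C. Scheiderer (2018). Spectrahedral shadows. *SIAM J. Applied Algebra and Geometry* 2, 26–44.

A. Schrijver (1980). On cutting planes. *Annals of Discrete Mathematics* 9, 291–296.

P. W. Shor (1991). Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics*, DIMACS Series 4, 531–554.
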